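# STABLE DOMAINS OF ATTRACTION FOR EMPIRICAL PROCESSES ON COUNTABLE CLASSES: NON-RADON LIMITS AND THE EXACT SHATTERING EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Romo's stable limit theorem for Vapnik-Červonenkis classes is extended, for countable classes with finite envelope and $1\le p<2$, to regularly varying normalizations and to limits that need not be Radon. Convergence in law is tested on the bounded measurable functionals that are continuous for the sup norm. The extended theorem, with degenerate limits allowed, holds for all laws and all such normalizations if and only if the margin with which the class shatters $m$ points, relative to its envelope, is $O(m^{-\alpha})$ for some $\alpha>1-1/p$. For the normalization $n^{1/p}$, Romo's entropy integral is replaced by a weaker series condition, which is best possible among conditions on these margins.

**Key Words.** Empirical processes; stable domains of attraction; non-Radon limits; shattering dimension.

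## 1. Introduction

Romo (1991) characterized the convergence of empirical processes on Vapnik-Červonenkis classes, normalized by $n^{1/p}$, to Radon $p$-stable laws with $1\le p<2$. His conditions involve only the finite-dimensional distributions and the law of one large observation. The aim of this paper is to find how far a theorem of this kind reaches. For countable classes with finite envelope, we prove it for regularly varying normalizations and without assuming a Radon limit (Corollary 2.3). We then identify the classes for which it holds for all laws and all such normalizations (Theorem 2.5). In Romo's own setting, we replace his entropy hypothesis by the weakest possible condition on shattering margins (Theorem 2.6).

Fix $p\in[1,2)$. Let $X_1,X_2,\dots$ be independent with law $P$ on $(S,\mathcal S)$, and let $\{\varepsilon_i\}$ be an independent Rademacher sequence. Except in Theorem 2.6(a), $\mathcal F$ is a countable class of measurable real functions on $S$. Its envelope $F=\sup_{\mathcal F}|f|$ is always assumed finite everywhere. The letter $C$ denotes constants that may change from line to line, and degenerate laws count as stable.

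Put $B=\ell^\infty(\mathcal F)$, with the sup norm $\|\cdot\|$ and the $\sigma$-algebra generated by the coordinates. Write $\delta_x=(f(x))_{f\in\mathcal F}$ and $\xi_i=\delta_{X_i}$, so that $\|\xi_i\|=F(X_i)$.

A *norming sequence* is a nondecreasing sequence $a_n\ge1$ that is regularly varying with exponent $1/p$. We set $a(t)=a_{\lceil t\rceil}$ and

$$W_n=a_n^{-1}\sum_{i=1}^n\xi_i,\qquad \nu_n(f)=a_n^{-1}\sum_{i=1}^n\big(f(X_i)-PfI_{\{F\le a_n\}}\big),\qquad \mu_n=n\,\mathcal L(\xi_1/a_n).$$

For finite measures on $B$, write $\lambda_n\to\lambda$ if $\int\Phi\,d\lambda_n\to\int\Phi\,d\lambda$ for every bounded, measurable, norm continuous $\Phi$. Random elements *converge in law* if their laws converge. This is the definition of Pollard (1984, Chapter IV), with no separability imposed on the limit. For a Radon limit it agrees with the Hoffmann-Jørgensen convergence used by Romo. Indeed, the distance to a norm compact set is measurable, so the sequence is asymptotically tight, and Theorem 1.5.4 of van der Vaart and Wellner (1996) applies.

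Let $BL$ be the set of bounded measurable functions on $B$ that are Lipschitz for the norm. Let $BL_0$ consist of those that vanish on a ball centered at $0$. The following proposition takes the place of tightness.

**PROPOSITION 1.1.** *Suppose that $\int\Phi\,d\lambda_n\to\int\Phi\,d\lambda$ for all $\Phi\in BL$.*

*(a) The same holds for every bounded measurable $\Phi$ that is norm continuous at $\lambda$-almost every point. In particular, $\lambda_n\to\lambda$.*

*(b) If $\phi_n\in BL$ are uniformly bounded, uniformly Lipschitz, and converge $\lambda$-almost everywhere to $\phi$, then $\int\phi_n\,d\lambda_n\to\int\phi\,d\lambda$.*

*(c) If also $\lambda_n'\to\lambda'$, then $\lambda_n\ast\lambda_n'\to\lambda\ast\lambda'$.*

PROOF. (a) With the product topology, $B$ is a $\sigma$-compact subset of the Polish space $\mathbb R^{\mathcal F}$, and its measurable sets are its Borel sets. Let $G=\{\Phi>t\}$, and let $G_k$ be the set of points at norm distance at least $1/k$ from $B\setminus G$. The complement of $G_k$ is the projection of a Borel set, so $G_k$ is universally measurable. The sets $G_k$ increase, and their union contains $\lambda$-almost all of $G$.

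Given $\eta>0$, we can therefore choose $k$ and a product compact set $L\subset G_k$ with $\lambda(L)\ge\lambda(G)-\eta$. The norm distance $d(\cdot,L)$ is measurable, since each of its sublevel sets is the sum of $L$ and a closed ball and is thus product compact. The function $(1-k\,d(\cdot,L))^+$ belongs to $BL$ and lies between $I_L$ and $I_G$. Hence $\liminf\lambda_n(G)\ge\lambda(G)$. Apply this to the nonnegative functions $\sup|\Phi|\pm\Phi$, integrate in $t$, and use Fatou's lemma.

(b) The functions $\sup_{k\ge m}\phi_k$ and $\inf_{k\ge m}\phi_k$ belong to $BL$ and enclose $\phi_n$ for $n\ge m$. Let $n\to\infty$ and then $m\to\infty$.

(c) For $\Phi\in BL$, apply (b) to $\phi_n(x)=\int\Phi(x+y)\,\lambda_n'(dy)$, and then use (a). ∎

Our condition on one large observation is the following.

**(J)** *There is a measure $\mu$ on $B$, with $\mu\{0\}=0$ and finite outside every ball centered at $0$, such that $\int\Phi\,d\mu_n\to\int\Phi\,d\mu$ for all $\Phi\in BL_0$.*

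For $t>0$, put $m=\lceil nt^{-p}\rceil$ and $t_n=a_n/a_m$. Then $t_n\to t$, $n/m\to t^p$, and

$$\int\Phi\,d\mu_n=\frac nm\int\Phi(x/t_n)\,\mu_m(dx).\tag{1.1}$$

Under (J) we have $\chi\mu_n\to\chi\mu$ for every nonnegative $\chi\in BL_0$. Proposition 1.1(b) lets us pass to the limit in (1.1), and we obtain $\mu(tA)=t^{-p}\mu(A)$. Spheres centered at $0$ are therefore $\mu$-null. By Proposition 1.1(a),

$$\mu_n|_A\to\mu|_A\qquad\text{for }A=\{u<\|x\|\le v\},\quad 0<u<v\le\infty.\tag{1.2}$$

In particular, (J) implies

$$K:=1\vee\sup_n nP\{F>a_n\}<\infty.\tag{1.3}$$

For $0<\tau<p$, Potter's bounds (Bingham, Goldie and Teugels (1987), Theorem 1.5.6) read

$$C_\tau^{-1}(t/s)^{1/(p+\tau)}\le a(t)/a(s)\le C_\tau(t/s)^{1/(p-\tau)},\qquad 1\le s\le t.\tag{1.4}$$

If $k$ is the least integer with $a_k>sa_n$, then (1.3) gives $P\{F>sa_n\}\le2K/k$. Bounding $n/k$ by (1.4), we see that (1.3) implies

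$$\mu_n\{\|x\|>s\}\le C_\tau\max(s^{-p-\tau},s^{-p+\tau}),\qquad \sup_n\int_{\|x\|\le1}\|x\|^2\,d\mu_n<\infty.\tag{1.5}$$

The next two propositions adapt classical arguments. The second is the principle of one large jump; compare Rosiński and Samorodnitsky (1993).

**PROPOSITION 1.2.** *Suppose that $\|W_n-c_n\|$ is stochastically bounded for some $c_n\in B$. Then (1.3) holds, and $\sup_nE\|V_n\|^2<\infty$, where*

$$V_n=a_n^{-1}\sum_{i=1}^n\xi_iI_{\{\|\xi_i\|\le a_n\}}-c_n.$$

PROOF. Let primes denote independent copies. For large $M$, Lévy's inequality gives

$$\Pr\{\max_{i\le n}\|\xi_i-\xi_i'\|>Ma_n\}\le2\Pr\{\|W_n-W_n'\|>M\}\le1/2.$$

Hence $n\Pr\{\|\xi_1-\xi_1'\|>Ma_n\}\le1$. Using a median of $F$, we get $nP\{F>M'a_n\}\le2$ for some $M'$. Regular variation yields (1.3).

By (1.5), the terms $\xi_i/a_n$ of norm greater than $1$ are stochastically bounded both in number and in size. So $\|V_n\|$ is stochastically bounded. By the Efron-Stein inequality, its variance is at most $2\int_{\|x\|\le1}\|x\|^2d\mu_n\le C$. These two facts bound its second moment. ∎

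**PROPOSITION 1.3.** *Let $W=V+\sum_{j=1}^N\zeta_j$, where $E\|V\|^2\le D$. Assume that the $\zeta_j$ are the points in $\{\|x\|>1\}$ of a Poisson process or of a finite i.i.d. sample. Assume also that their intensity $\lambda$ satisfies $\lambda\{\|x\|>s\}\le C_\tau s^{-p+\tau}$ for $s\ge1$ and $0<\tau<p$. Then, for $\Phi\in BL_0$,*

$$t^p\Big|E\Phi(W/t)-\int\Phi(x/t)\,\lambda(dx)\Big|\longrightarrow0\qquad(t\to\infty),$$

*at a rate depending only on $p$, $\Phi$, $D$ and the constants $C_\tau$.*

PROOF. Choose $\theta\in(p/2,1)$, and then $\tau>0$ with $2\theta-3\tau>p$ and $\theta+2\tau<1$. Let $H$ be the event that $\|V\|>t^\theta$, or $N>t^\tau$, or two of the $\zeta_j$ have norm greater than $t^\theta$. Since $Ee^N\le C$,

$$\Pr(H)\le Dt^{-2\theta}+Ce^{-t^\tau}+\lambda\{\|x\|>t^\theta\}^2\le Ct^{-2\theta+2\tau}.$$

Put $\Delta=|\Phi(W/t)-\sum_j\Phi(\zeta_j/t)|$. As $\Delta\le C(1+N)$, we have $E\Delta I_H\le Ct^{-2\theta+3\tau}$.

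Let $\zeta$ be a point of largest norm, with $\zeta=0$ if $N=0$. Outside $H$ we have $\|W-\zeta\|\le2t^{\theta+\tau}$. Suppose that $\Phi$ vanishes on the ball of radius $2\eta$. For large $t$, it follows that

$$\Delta I_{H^c}\le Ct^{\theta+\tau-1}I_{\{\|\zeta\|>\eta t\}},$$

and the right side has mean at most $Ct^{\theta+2\tau-1-p}$. Thus $E\Delta=o(t^{-p})$. Finally, $E\sum_j\Phi(\zeta_j/t)=\int\Phi(x/t)\,\lambda(dx)$. ∎

We turn to the size of $\mathcal F$. Following Kearns and Schapire (1994), points $x_1,\dots,x_m$ are *shattered with margin* $u>0$ if there are levels $r_1,\dots,r_m$ with the following property: for every choice of signs $s_j$, some $f\in\mathcal F$ satisfies $s_j(f(x_j)-r_j)\ge u$ for all $j$. In that case

$$E\Big\|\sum_{j=1}^m\varepsilon_j\delta_{x_j}\Big\|\ge mu.\tag{1.6}$$

The *shattering margins* of $\mathcal F$ are

$$\gamma_m=\sup\big\{\gamma>0:\ \text{some }x_1,\dots,x_m\text{ are shattered with margin }\gamma\max(1,F(x_1),\dots,F(x_m))\big\},$$

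with $\sup\emptyset=0$. They form a nonincreasing sequence in $[0,1]$ that does not depend on $P$.

We use two published bounds. Consider a class bounded by $1$, and let $v(u)$ be the largest number of points that it shatters with margin $u$. By Rudelson and Vershynin (2006, Theorem 1.2) and Dudley's entropy bound, its trace $T$ on any $m$ points satisfies

$$E\sup_{t\in T}\sum_{j=1}^m\varepsilon_jt_j\le C\sqrt m\int_0^1\sqrt{v(u)\wedge m}\,du.\tag{1.7}$$

By Mendelson and Vershynin (2003, Theorem 1), its $u$-packing number in $L_2(Q)$ is at most $(2/u)^{Cv(cu)}$ for $0<u<1$ and every probability measure $Q$. Here $C,c>0$ are absolute constants.

**LEMMA 1.4.** *(a) If $y\ge1$ and $F(x_j)\le y$ for $j\le m$, then*

$$E\Big\|\sum_{j=1}^m\varepsilon_j\delta_{x_j}\Big\|\le Cy\,r(m),\qquad r(m)=\sqrt m\Big(1+\sum_{k=1}^mk^{-1/2}\gamma_k\Big).$$

*(b) If $\gamma_m\to0$, every sequence in $\mathcal F$ has a subsequence that converges $P$-almost everywhere.*

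PROOF. For the class $\{fI_{\{F\le y\}}/y\}$ we have $v(u)\le\#\{k:\gamma_k\ge u\}$. Hence $\sqrt{v(u)\wedge m}\le\sum_{k\le m}k^{-1/2}I_{\{u\le\gamma_k\}}$. Inserting absolute values on the left of (1.7) costs a factor $2$ and a term $\sqrt m$. This proves (a).

If $\gamma_m\to0$, the same class is totally bounded in $L_2(P)$. A diagonal argument over $y=1,2,\dots$ gives (b). ∎

For Gaussian limits, the central limit theorem on Vapnik-Červonenkis classes of functions is due to Pollard (1982) and Alexander (1987). For stable limits, Marcus and Pisier (1984) treated Lipschitz processes under entropy conditions with exponent $1-1/p$, and Andersen, Giné and Zinn (1988) obtained Radon limits under bracketing conditions. Romo (1991) proved convergence under the uniform entropy integral with exponent $1/2$. With exponent $1-1/p$ he stated only stochastic boundedness. Arcones (1999) treated triangular arrays indexed by manageable classes, which is again a square-root entropy condition.

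In a separable Banach space, tail conditions describe the $p$-stable domains of attraction precisely when the space has stable type $p$; see Araujo and Giné (1979), Marcus and Woyczyński (1979), and Mandrekar and Zinn (1980). Stable type $p$ means Rademacher type greater than $p$ (Maurey and Pisier (1976)), and type governs the shattering dimension of the dual ball (Mendelson and Schechtman (2004)). These linear results are the model for Theorem 2.5, which needs no linear structure. For bounded classes, the link between polynomial shattering and Rademacher averages is in Mendelson (2002).

The Radon assumption excludes the most familiar Vapnik-Červonenkis class. Let $U_i$ be uniform on $[0,1]$, and let $Y_i$ be independent symmetric weights with Pareto tails of index $p$. Then $n^{-1/p}\sum_iY_iI_{\{U_i\le t\}}$ approaches a stable Lévy motion, whose law is not Radon for the sup norm. Limits with jumps have been handled through Skorokhod-type topologies on particular path spaces, as in Bass and Pyke (1985) and Roueff and Soulier (2015). Here the sup norm is kept, and the index set carries no topology.

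## 2. Main results

Condition (J) is necessary for every countable class, whatever its size and whatever the centering.

**THEOREM 2.1.** *Let $\{a_n\}$ be a norming sequence. Suppose that, for some $c_n\in B$, $W_n-c_n$ converges in law to a random element $Z$ of $B$. Then $Z$ is $p$-stable, and (J) holds with $\mu$ equal to the Lévy measure of $Z$.*

PROOF. Proposition 1.2 applies, so (1.3) and (1.5) hold. By the finite-dimensional theory, the marginals of $Z$ are $p$-stable, and their Lévy measures are the vague limits of the projections of $\mu_n$.

Since $\mathcal F$ is countable, $Z$ has a unique Lévy measure $\mu$ on $\mathbb R^{\mathcal F}$ with $\mu\{0\}=0$ (Rosiński (2018)). By uniqueness, $\mu(tA)=t^{-p}\mu(A)$. For finite $\mathcal F_0\subset\mathcal F$, vague convergence gives $\mu\{\max_{\mathcal F_0}|x(f)|>1\}\le K$. Hence $\mu\{\|x\|>s\}\le Ks^{-p}$ for all $s>0$, and $\mu$ is carried by $B$.

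In law, $Z=V+\sum_j\zeta_j$, where the $\zeta_j$ form a Poisson process with intensity $\mu|_{\{\|x\|>1\}}$ and $V$ has Lévy measure $\mu|_{\{\|x\|\le1\}}$. In particular, $\|V\|<\infty$ almost surely. The Poincaré inequality for infinitely divisible vectors without Gaussian part (Houdré, Pérez-Abreu and Surgailis (1998)) bounds $\operatorname{Var}h(V)$ by the integral of $E|h(V+x)-h(V)|^2$ against the Lévy measure. Thus

$$\operatorname{Var}\max_{f\in\mathcal F_0}|V(f)|\le\int_{\|x\|\le1}\|x\|^2\,d\mu<\infty$$

for every finite $\mathcal F_0$. It follows that $E\|V\|^2<\infty$.

Fix $\Phi\in BL_0$. Proposition 1.3 and the homogeneity of $\mu$ give

$$\lim_{t\to\infty}t^pE\Phi(Z/t)=\int\Phi\,d\mu.\tag{2.1}$$

By Proposition 1.2 and (1.5), Proposition 1.3 also applies to $W_m-c_m$, uniformly in $m$. Take $m$ and $t_n$ as in (1.1). For fixed $t$, Proposition 1.1(b) gives $E\Phi((W_m-c_m)/t_n)\to E\Phi(Z/t)$. Therefore

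$$\lim_{t\to\infty}\limsup_{n\to\infty}\Big|\int\Phi\,d\mu_n-t^pE\Phi(Z/t)\Big|=0.$$

Together with (2.1), this is (J). ∎

The converse holds when the margins decrease fast enough relative to the normalization.

**THEOREM 2.2.** *Let $\{a_n\}$ be a norming sequence such that*

$$\lim_{N\to\infty}\limsup_{n\to\infty}\frac1{a_n}\sum_{m=N}^n\gamma_m\,a(n/m)=0.\tag{M}$$

*If (J) holds, then $\nu_n$ converges in law to a $p$-stable random element of $B$ with Lévy measure $\mu$. If $p>1$, so does $\{a_n^{-1}\sum_{i\le n}(f(X_i)-Pf):f\in\mathcal F\}$.*

PROOF. By Fatou's lemma, (M) implies $\sum_mm^{-1/p}\gamma_m<\infty$. In particular, $\gamma_m\to0$.

*Step 1: small observations.* Using only (M) and (1.3), we show that

$$\lim_{\delta\to0}\limsup_{n\to\infty}\frac1{a_n}E\Big\|\sum_{i=1}^n\varepsilon_i\xi_iI_{\{F(X_i)\le\delta a_n\}}\Big\|=0.\tag{2.2}$$

Let $N\le n$ be a power of $2$. Divide $\{F\le a(n/N)\}$ into the layers

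$$\{a(n/2^{k+1})<F\le a(n/2^k)\},\qquad N\le2^k\le n,$$

dropping the lower restriction in the last layer. The expected number of observations in layer $k$ is at most $2K2^k$. Conditionally on the sample, split them into groups of at most $2^k$ and apply Lemma 1.4(a). This gives

$$E\Big\|\sum_{i=1}^n\varepsilon_i\xi_iI_{\{F(X_i)\le a(n/N)\}}\Big\|\le C\sum_{N\le2^k\le n}a(n/2^k)\,r(2^k).$$

By (1.4) with $p+\tau<2$,

$$\sum_{M\le2^k\le n}2^{k/2}a(n/2^k)\le C\sqrt M\,a(n/M),\qquad1\le M\le n.$$

Insert the definition of $r$ and exchange the sums. The expectation above is then at most

$$C\sqrt N\,a(n/N)\Big(1+\sum_{m\le N}m^{-1/2}\gamma_m\Big)+C\sum_{N<m\le n}\gamma_m\,a(n/m).$$

Divide by $a_n$ and let $n\to\infty$. The first term tends to $CN^{1/2-1/p}(1+\sum_{m\le N}m^{-1/2}\gamma_m)$, which vanishes as $N\to\infty$ by Kronecker's lemma. The second term is controlled by (M). If $\delta<N^{-1/p}$, then $\delta a_n\le a(n/N)$ for large $n$, so the contraction principle gives (2.2).

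Let $\nu_{n,\delta}$ be the sum of the terms $\xi_i/a_n$ of norm at most $\delta$, minus its coordinatewise mean. By symmetrization,

$$e(\delta):=\limsup_nE\|\nu_{n,\delta}\|\longrightarrow0\qquad(\delta\to0).\tag{2.3}$$

*Step 2: large observations.* Let $\Pi$ be a Poisson process with intensity $\mu$. Take $A$ as in (1.2), and put $\lambda_n=\mu_n|_A$ and $\lambda=\mu|_A$. The sum of those $\xi_i/a_n$ that lie in $A$ has law

$$\sum_{k=0}^n\binom nkn^{-k}\Big(1-\frac{\lambda_n(B)}n\Big)^{n-k}\lambda_n^{\ast k}.$$

By (1.2), Proposition 1.1(c) and dominated convergence, this converges to the law of $\sum_{x\in\Pi\cap A}x$.

*Step 3: the centering.* Suppose that $A$ has outer radius $v<\infty$. We claim that

$$\sup_{f\in\mathcal F}\Big|\int x(f)\,d\lambda_n-\int x(f)\,d\lambda\Big|\longrightarrow0.\tag{2.4}$$

Otherwise the difference stays away from zero along some $n_k\to\infty$ and $f_k\in\mathcal F$. By Lemma 1.4(b), we may assume that $f_k$ converges $P$-almost everywhere.

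Let $\phi_k(x)$ be $x(f_k)$ truncated to $[-v,v]$. The function $\psi=\limsup\phi_k-\liminf\phi_k$ belongs to $BL$ and vanishes $\lambda_n$-almost everywhere for every $n$. Hence $\int\psi\,d\lambda=0$, so $\phi_k$ converges $\lambda$-almost everywhere. By Proposition 1.1(b) and dominated convergence, $\int\phi_k\,d\lambda_{n_k}$ and $\int\phi_k\,d\lambda$ have the same limit. This contradiction proves (2.4).

*Step 4: the limit.* For $0<\delta<1$, put

$$Z_\delta=\sum_{x\in\Pi,\ \|x\|>\delta}x-\int_{\delta<\|x\|\le1}x\,d\mu,$$

the integral being taken coordinatewise. Steps 2 and 3 show that $\nu_n-\nu_{n,\delta}\to Z_\delta$ in law. For $\delta'<\delta$ they also show that $\nu_{n,\delta}-\nu_{n,\delta'}\to Z_{\delta'}-Z_\delta$ in law. Hence

$$E\|Z_{\delta'}-Z_\delta\|\le e(\delta)+e(\delta').$$

Choose $\delta_k\downarrow0$ with $\sum_ke(\delta_k)<\infty$. Then $Z_{\delta_k}$ converges in norm almost surely to some $Z$. This limit has Lévy measure $\mu$ and no Gaussian part, so it is $p$-stable. For $\Phi\in BL$,

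$$\limsup_n|E\Phi(\nu_n)-E\Phi(Z_{\delta_k})|\le Ce(\delta_k).$$

Letting $k\to\infty$ and using Proposition 1.1(a), we obtain $\nu_n\to Z$ in law.

If $p>1$, centering by $Pf$ subtracts $\int_{\|x\|>1}x\,d\mu_n$ from $\nu_n$. By (1.5), $\int_{\|x\|>v}\|x\|\,d\mu_n\to0$ as $v\to\infty$, uniformly in $n$. Together with (2.4), this shows that the subtracted term converges in norm. ∎

**COROLLARY 2.3.** *Assume one of the following:*

- *$\gamma_m=O(m^{-\alpha})$ for some $\alpha>1-1/p$, and $\{a_n\}$ is any norming sequence;*
- *$\sum_mm^{-1/p}\gamma_m<\infty$, and $a_n=n^{1/p}$.*

*Then $\nu_n$ converges in law if and only if (J) holds. If (J) fails, no centering of $W_n$ converges in law.*

PROOF. In the first case choose $\beta\in(0,1/p)$ with $\alpha+\beta>1$. Then (1.4) gives $a(n/m)/a_n\le Cm^{-\beta}$ for $m\le n$. In the second case $a(n/m)/a_n\le2m^{-1/p}$. So (M) holds in both cases, and Theorems 2.1 and 2.2 apply. ∎

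REMARKS. (a) For a Vapnik-Červonenkis class of functions, $\gamma_m=0$ for all large $m$.

(b) Suppose only that, for each level $u$, the sets $\{f>u\}$ shatter at most $d$ points. This holds, for example, for any class of nondecreasing functions on the line. Then $\gamma_m\le d/m$, whatever the envelope. Indeed, let $m$ points with $F\le y$ be shattered with margin $\gamma y$. The intervals $(r_j-\gamma y,r_j+\gamma y)$ lie in $[-y,y]$, so some $u$ belongs to at least $m\gamma$ of them. The corresponding points are shattered by the sets $\{f>u\}$.

(c) Put $w(u)=\#\{m:\gamma_m>u\}$. The series $\sum_mm^{-1/p}\gamma_m$ converges exactly when $\int_0^1w(u)^{1-1/p}du<\infty$ if $p>1$, and when $\int_0^1\log(1+w(u))\,du<\infty$ if $p=1$.

Romo's covering numbers $N^{(2)}$ and $N^{(p)}$ are suprema over finite sets, for the empirical $L_2$ and weak $L_p$ distances divided by the corresponding norm of $F$. On $m$ shattered points there are at least $e^{m/8}$ sign patterns, any two of which differ in at least $m/4$ places. Hence both covering numbers are at least $e^{m/8}$ at radii $u<\gamma_m/8$, that is,

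$$w(8u)\le8\log\min\{N^{(2)}(u,\mathcal F),N^{(p)}(u,\mathcal F)\}.$$

The series therefore converges under the hypothesis $\int_0^1(\log N^{(2)})^{1/2}du<\infty$ of his Theorem 2.2. For $p>1$ it also converges under $\int_0^1(\log N^{(p)})^{1-1/p}du<\infty$, the hypothesis under which he stated stochastic boundedness.

To show that the conditions of Corollary 2.3 cannot be relaxed, we add to a given law a perturbation that (J) does not detect.

**LEMMA 2.4.** *Let $\{a_n\}$ be a norming sequence. For each $l\ge5$, let $n_l$ be a positive integer, and let $x_{l1},\dots,x_{lm_l}$ be points with distinct $\delta_{x_{lj}}$ and $F(x_{lj})\le a_{n_l}$. Let $P_l$ give mass $1/n_l$ to each of these points. Assume that*

$$P_l(S)\le2^{-l},\qquad\sup_kkP_l\{F>a_k\}\le2^{-l},\qquad\frac1{a_{n_l}}E\Big\|\sum_j\varepsilon_j\delta_{x_{lj}}\Big\|\to\infty.$$

*Then for every law $P_0$ there is a law $P$ with the following properties.*

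1. *Outside each ball centered at $0$, the measures $\mu_n$ of $P$ and of $P_0$ differ by $o(1)$ in total variation.*
2. *Under $P$, neither $\|W_n-c_n\|$, for any $c_n\in B$, nor $a_n^{-1}\|\sum_{i\le n}\varepsilon_i\xi_i\|$ is stochastically bounded.*

PROOF. Choose $M$ with $P_0\{F>M\}\le1/2$. Let $P$ be the sum of $P_0|_{\{F>M\}}$, of $\sum_lP_l$, and of the remaining mass placed at one point. Each $P_l$ has finite support, so dominated convergence gives $k\sum_lP_l\{F>a_k\}\to0$. Regular variation then gives property 1.

Put $R_n=a_n^{-1}E\|\sum_{i\le n}\varepsilon_i\xi_iI_{\{\|\xi_i\|\le a_n\}}\|$. If $\|W_n-c_n\|$ is stochastically bounded, then symmetrization, Proposition 1.2 and (1.5) give

$$R_n\le2E\|V_n-EV_n\|+\sqrt n\,a_n^{-1}PFI_{\{F\le a_n\}}\le C.$$

If the symmetrized sums are stochastically bounded, Proposition 1.2 applied to the variables $\varepsilon_i\xi_i$ again gives $R_n\le C$.

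On the other hand, each $\delta_{x_{lj}}$ occurs among $\xi_1,\dots,\xi_{n_l}$ with probability at least $1-e^{-1}$. Keep only the first occurrence of each. Jensen's inequality and the contraction principle give

$$R_{n_l}\ge(1-e^{-1})\,a_{n_l}^{-1}E\Big\|\sum_j\varepsilon_j\delta_{x_{lj}}\Big\|\longrightarrow\infty.$$

This proves property 2. ∎

**THEOREM 2.5.** *Let $\mathcal F$ be countable with finite envelope, and let $1\le p<2$. The following are equivalent.*

*(a) $\gamma_m=O(m^{-\alpha})$ for some $\alpha>1-1/p$.*

*(b) For every law $P$ on $S$ and every norming sequence, $\nu_n$ converges in law if and only if (J) holds.*

*If (a) fails, there is a norming sequence with the following property. Every measure $\mu$ that occurs in (J) for some law, including $\mu=0$, also occurs for a law under which no centering of $W_n$ is stochastically bounded.*

PROOF. Corollary 2.3 shows that (a) implies (b). A point mass satisfies (J) with $\mu=0$, so it remains to prove the last assertion.

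Suppose that (a) fails. For $l\ge5$ choose $m_l\ge4^{l^2}$ with $\gamma_{m_l}>m_l^{1/p-1-1/l}$. Then there are points $x_{l1},\dots,x_{lm_l}$ shattered with margin $m_l^{1/p-1-1/l}y_l$, where $y_l=\max(1,\max_jF(x_{lj}))$.

Put $\beta_l=1/p-2/l\in(0,1)$. We construct numbers $1=t_4<t_5<\cdots$ and a continuous increasing function $A$ on $[1,\infty)$, with $A(1)=1$, such that $A(t)/t^{\beta_l}$ is constant on $[t_{l-1},t_l]$.

Given $A$ on $[1,t_{l-1}]$, continue it with exponent $\beta_l$. Let $s_l$ be the least positive integer with $A(s_l)\ge y_l$. Since all the exponents are below $1$, we have $A(s_l)\le2y_l$. Set

$$n_l=2^lm_ls_l,\qquad t_l=\max(n_l,2t_{l-1}),$$

and keep the continuation up to $t_l$. As $\beta_l\to1/p$, the sequence $a_n=A(n)$ is a norming sequence.

The measure $P_l$ of Lemma 2.4 has mass $2^{-l}/s_l$ and is carried by $\{F\le a_{s_l}\}$. So $F(x_{lj})\le a_{n_l}$, and the two bounds on $P_l$ hold. The exponents of $A$ on $[1,t_l]$ are at most $\beta_l$, whence

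$$a_{n_l}\le(2^lm_l)^{\beta_l}A(s_l)\le2^{l+1}m_l^{1/p-2/l}y_l.$$

By (1.6),

$$\frac1{a_{n_l}}E\Big\|\sum_j\varepsilon_j\delta_{x_{lj}}\Big\|\ge2^{-l-1}m_l^{1/l}\ge2^{l-1}.$$

Apply Lemma 2.4 to any law $P_0$ that satisfies (J) with the given $\mu$. ∎

We now return to the setting of Romo (1991). There $\mathcal F$ may be uncountable but is *supremum measurable*: suprema over $\mathcal F$ of absolute values of linear or quadratic expressions in finitely many $f(X_i)$ are completion measurable. For $p>1$ it is assumed that $\mathcal F\subset L_1(P)$ and $\sup_{\mathcal F}|Pf|<\infty$. The process is

$$\tilde\nu_n(f)=n^{-1/p}\sum_{i=1}^n(f(X_i)-Pf)\quad(p>1),\qquad\tilde\nu_n(f)=n^{-1}\sum_{i=1}^n\varepsilon_if(X_i)\quad(p=1).$$

With $a_n=n^{1/p}$, and with $\mu_n$ defined by outer probability, his conditions are:

(i) for each $\delta>0$, the restrictions of $\mu_n$ to $\{\|x\|>\delta\}$ have bounded mass and are eventually tight;

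(ii) the finite-dimensional distributions of $\tilde\nu_n$ converge.

Eventual tightness means that, for each $\eta>0$, some norm compact set has limiting mass at most $\eta$ outside each of its open neighborhoods.

**THEOREM 2.6.** *Let $a_n=n^{1/p}$.*

*(a) In Romo's setting, suppose that $\sum_mm^{-1/p}\gamma_m<\infty$. Then $\tilde\nu_n$ converges to a Radon $p$-stable law, in the sense of Hoffmann-Jørgensen, if and only if (i) and (ii) hold.*

*(b) Let $1\ge\theta_1\ge\theta_2\ge\cdots>0$ satisfy $\sum_mm^{-1/p}\theta_m=\infty$. There are a countable class with $\gamma_m\le\theta_m$ for $m\ge2$, and a law satisfying (i), (ii) and (J) with $\mu\ne0$, for which neither $\|\tilde\nu_n\|$ nor $\|\nu_n\|$ is stochastically bounded.*

*(c) If $\mathcal F$ is countable and (J) implies the convergence in law of $\nu_n$ for every $P$, then $\gamma_m=O(m^{1/p-1})$.*

PROOF. (a) The necessity of (ii) is clear, and that of (i) is Theorems 2.1 and 2.4(a) of Romo (1991). Let $F^\ast$ be the measurable cover of $F$. His Propositions 1.1 and 1.2, taken from Andersen, Giné and Zinn (1988), state that convergence follows from (i), (ii) and

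$$\lim_{\delta\to0}\limsup_n{\Pr}^\ast\Big\{\Big\|\sum_{i=1}^n\varepsilon_i\xi_iI_{\{F^\ast(X_i)\le\delta n^{1/p}\}}\Big\|>\eta n^{1/p}\Big\}=0\quad\text{for all }\eta>0.$$

Condition (i) gives (1.3) for $F^\ast$. Lemma 1.4(a) does not use countability, and supremum measurability justifies conditioning on the sample. So the proof of (2.2) applies with $F^\ast$ in place of $F$, and gives the required limit.

(b) On $S=\mathbb N\times\mathbb R$, let $\mathcal F$ consist of the function $(k,y)\mapsto y$ and the functions $(k,y)\mapsto yg(k)$, where $g$ has finite support and $g(k)\in\{0,\pm\theta_k\}$. Then $F=|y|$.

Two points with the same $k$ give proportional values and cannot be shattered. So a shattered set of $m\ge2$ points contains some $(k,y)$ with $k\ge m$. Each sign at this point occurs in at least two patterns, and the function $y$ realizes at most one pattern. Both signs are therefore realized by functions $yg(k)$, and the margin is at most $\theta_k|y|$. Hence $\gamma_m\le\theta_m$.

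Take $x_{lj}=(j,(m_l/j)^{1/p})$ for $j\le m_l$, and $n_l=2^lm_l$. Then $P_l(S)=2^{-l}$ and $kP_l\{F>k^{1/p}\}\le2^{-l}$. For all signs,

$$n_l^{-1/p}\Big\|\sum_j\varepsilon_j\delta_{x_{lj}}\Big\|\ge2^{-l}\sum_{j\le m_l}j^{-1/p}\theta_j,$$

which tends to infinity if $m_l$ grows fast enough.

Apply Lemma 2.4 with $P_0$ the law of $(1,Y)$, where $Y$ is symmetric and $\Pr\{|Y|>t\}=t^{-p}$ for $t\ge1$. Outside each ball centered at $0$, the resulting $\mu_n$ converge in total variation to a nonzero homogeneous measure carried by a line. This gives (J) and (i), and (ii) follows from the finite-dimensional stable limit theorem. Property 2 of the lemma completes the proof.

(c) Otherwise choose $m_l$ with $\gamma_{m_l}>4^lm_l^{1/p-1}$, and take corresponding shattered points and numbers $y_l$ as in the proof of Theorem 2.5. Put $s_l=\lceil y_l^p\rceil$ and $n_l=2^lm_ls_l$. The two bounds on $P_l$ hold as before, and $a_{n_l}\le2^{l+1}m_l^{1/p}y_l$. By (1.6), the Rademacher average is at least $4^lm_l^{1/p}y_l$. Lemma 2.4, with $P_0$ a point mass, gives a contradiction. ∎

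For weighted classes of sets, (J) becomes a condition of setwise convergence.

**COROLLARY 2.7.** *Let $\mathcal A$ be a countable Vapnik-Červonenkis class of measurable subsets of a space $T$, with $T\in\mathcal A$. On $S=T\times\mathbb R$, let $\mathcal F=\{(u,y)\mapsto yI_A(u):A\in\mathcal A\}$, and let $\{a_n\}$ be a norming sequence. Then $\nu_n$ converges in law if and only if, for every $D\in\sigma(\mathcal A)$, both*

$$nP\big(D\times(a_n,\infty)\big)\quad\text{and}\quad nP\big(D\times(-\infty,-a_n)\big)$$

*have finite limits.*

PROOF. Here $\gamma_m=0$ for large $m$. By Corollary 2.3, it suffices to show that the stated condition is equivalent to (J). Put $h(u)=(I_A(u))_{A\in\mathcal A}$.

Suppose that the limits $\sigma_+(D)$ and $\sigma_-(D)$ exist. By Nikodym's theorem they are finite measures. Regular variation and monotonicity give

$$nP\{u\in D,\ \pm y>ta_n\}\to t^{-p}\sigma_\pm(D),\qquad t>0.$$

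For $\Phi\in BL_0$, the function $\Phi(yh(u))$ is bounded, $\sigma(\mathcal A)$-measurable in $u$, uniformly Lipschitz in $y$, and zero for small $|y|$. On $\{|y|\le M\}$ it is therefore a uniform limit of linear combinations of indicators of rectangles at a fixed distance from $\{y=0\}$. The region $\{|y|>M\}$ has limiting mass $O(M^{-p})$. Hence (J) holds, with $\mu$ the image of the limit measure under $(u,y)\mapsto yh(u)$.

Conversely, assume (J). The measurable Lipschitz function $\sup_A\min(|z(A)|,|z(A)-z(T)|)$ vanishes $\mu_n$-almost everywhere for all $n$, and hence $\mu$-almost everywhere. Write $D=h^{-1}(D')$ with $D'\subset\{0,1\}^{\mathcal A}$ Borel. The indicator of

$$\big\{z:\ z(T)>1,\ (I_{\{z(A)>z(T)/2\}})_{A\in\mathcal A}\in D'\big\}$$

is measurable, and it is constant near every zero of the preceding function with $\|z\|\ne1$. Its integral against $\mu_n$ is $nP(D\times(a_n,\infty))$, which converges by (1.2) and Proposition 1.1(a). The negative tail is treated in the same way. ∎

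REMARKS. (a) Corollary 2.7, applied to half-lines with rational endpoints, covers the non-Radon example at the end of Section 1. If $\mathcal A$ is not a Vapnik-Červonenkis class, then $\gamma_m\ge1/2$ for all $m$. By Theorem 2.5, the conclusion then fails for some law and some norming sequence.

(b) The case $\mu=0$ is a weak law of large numbers. Under (M), $\|\nu_n\|\to0$ in probability if and only if $nP\{F>a_n\}\to0$.

(c) Let $\mathcal F=\{yg(u)\}$, where $g$ runs over a countable sup norm dense subset of the unit ball of the Hölder space $C^s([0,1]^d)$. The estimates of Kolmogorov and Tikhomirov (1959) show that $\gamma_m$ has exact order $m^{-s/d}$. Statement (b) of Theorem 2.5 thus holds if and only if $s>d(1-1/p)$, whereas the square-root entropy integral requires $s>d/2$.

(d) For the single normalization $n^{1/p}$, Theorem 2.6 gives the best sufficient condition that can be expressed through the margins. It is not a class-by-class characterization, since a gap remains between parts (a) and (c). The exact characterization in Theorem 2.5 concerns all norming sequences together.
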